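# Minimax-Optimal Active Fine-Tuning of Multi-Task Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained policy that must be adapted to many tasks can be allowed to choose which tasks an expert demonstrates. For experts in a reproducing kernel Hilbert space, Bagatella et al. (2025) bound the loss in return of their algorithm AMF by $O(\gamma_{Hn}/\sqrt n)$ after $n$ demonstrations of length $H$, where $\gamma_m$ is the maximum information gain. *What is the best guarantee that any selection rule can have?* We determine it for every bounded kernel and every task distribution, with upper and lower bounds that match without logarithmic factors. The optimal rate is the value of a game between a task design and a prior covariance, and it is at most of order $\min_m(1/m+\gamma_m/n)^{1/2}$. Our algorithm needs fewer assumptions than AMF, does not know the dynamics, and covers continuous state spaces. On some problems it achieves the rate $n^{-1/2}$, while the tasks chosen by AMF limit every estimator to about $n^{-2/5}$.

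## 1 Introduction

Robot policies are increasingly obtained by adapting one pre-trained model to the tasks of a particular deployment. The main cost of this step is the time of the person who provides demonstrations.

Consider a warehouse robot that handles a few common items and a long tail of rare ones. Demonstrating items in proportion to their frequency neglects the tail, and demonstrating them equally wastes effort. Moreover, a demonstration for one item can teach the robot about others.

Bagatella et al. (2025) formalized this problem and proposed AMF, which greedily requests the most informative task. Their guarantee of $O(\gamma_{Hn}/\sqrt n)$ has no matching lower bound, does not depend on the task distribution, and is vacuous when $\gamma_m$ grows like $\sqrt m$. This leads to the question studied here: *for a given kernel and task distribution, how close to the expert can an agent get with $n$ demonstrations of its choice?*

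Our contributions are:

- We give an algorithm whose loss in return is bounded by an explicit design value $\mathfrak R(n)$. This value is always $O(\sqrt{\gamma_n/n})$, is polynomially smaller for Matérn kernels, and tends to zero for every bounded kernel.
- We prove a matching lower bound against all adaptive algorithms, separately for each kernel and task distribution.
- We remove the assumptions of smooth dynamics, smooth mutual information and diminishing information gains. The exponential dependence on the horizon becomes polynomial.
- We show that AMF and passive sampling can be polynomially suboptimal, whichever estimator is applied to their data.

## 2 Related Work

Our analysis draws on imitation learning, experimental design and minimax estimation.

**Behavioral Cloning.** Maran et al. (2023) relate action errors to return through Lipschitz value functions or injected noise, and we use both devices. Foster et al. (2024) give sharp guarantees for log-loss cloning of passively collected data. Without coverage, continuous actions (Simchowitz et al., 2025) or noisy experts (Sriraman et al., 2026) can lead to an exponential dependence on the horizon.

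**Data Selection.** AMF extends transductive active learning (Hübotter et al., 2024) to trajectories. Later work selects demonstrations for flow-based policies (Römer et al., 2026), composable behaviors (Jacobson et al., 2026) and reward inference (Villin et al., 2026). We know of no sharper guarantee, and no lower bound, in the setting of AMF.

**Information Gain.** The rate $\sqrt{\gamma_n/n}$ is known when query points are chosen directly and independently of the noise (Vakili et al., 2021). In a demonstration, noise changes the later states. Under such feedback, the extra $\sqrt{\gamma_n}$ in Gaussian process confidence intervals cannot be removed in general (Lattimore, 2023; Hu & Simchi-Levi, 2026), so we use a different estimator. Janz et al. (2026) and Zhang et al. (2026) relate information gain to effective dimension, and Ma & Scarlett (2026) prove bandit lower bounds for general kernels.

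**Minimax Estimation.** The closest results concern regression with a *given* design. Pathak et al. (2024) characterize the squared-error risk over an ellipsoid by a least favorable prior covariance. Liu et al. (2025) attain the minimax risk under covariate shift by linearly transforming an estimate. Juditsky & Nemirovski (2018) show that linear estimators are near-optimal for losses that include $\ell_1$. The duality between minimax and Bayesian linear designs is classical (Pilz, 1991). We build on these ideas. Here the agent controls only the task, the inputs are trajectories of an unknown system driven by the label noise, and the lower bound must hold for sequential selection.

## 3 Background

### 3.1 Multi-Task Reinforcement Learning

We consider a contextual Markov decision process (MDP) with Borel state and task spaces $\mathcal S$ and $\mathcal C$, real actions, and discount $\gamma\in(0,1)$. The reward $R(s,c,a)$ is bounded for each task. Transitions and initial states may depend on the task. Vector actions are handled coordinate by coordinate, which multiplies the upper bounds by their dimension.

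For a policy $\pi$ and task $c$, let $J_c^\pi$ be the return, $Q^\pi$ the action-value function, and $d^\pi_c=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t\in\cdot)$ the occupancy. Given an expert $\pi^\star$ and a known task distribution $\mu$, we measure

$$\operatorname{gap}(\pi)=\mathbb E_{c\sim\mu}\big[J_c^{\pi^\star}-J_c^{\pi}\big].$$

### 3.2 Active Policy Fine-Tuning

In each of $n$ rounds the agent names a task $c$ and observes $H$ steps of the noisy expert, $a_t=\pi^\star(s_t,c)+\epsilon_t$. Given the past, the law of a demonstration depends only on its task. Rewards are not observed.

**Modeling assumptions.** Write $x=(s,c)$ and $\mathcal X=\mathcal S\times\mathcal C$. Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and features $\phi(x)=k(x,\cdot)$. The expert is $\pi^\star=\pi_0+f$, where $\pi_0$ is the pre-trained policy and $f\in\mathcal H$ is unknown. The maximum information gain is

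$$\gamma_m=\sup_{x_1,\dots,x_m}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$

Defining it with another noise level changes it by a constant factor.

## 4 Method

Let $q_c$ be a known reference distribution over states for each task $c$. For finite $\mathcal S$ it is the uniform distribution. Put $\nu(ds,dc)=q_c(ds)\mu(dc)$, and exclude the trivial case $\int k(x,x)\,d\nu=0$. A *design* is a distribution $w$ over tasks, with covariance

$$\Sigma_w=\iint\phi(s,c)\otimes\phi(s,c)\,q_c(ds)\,w(dc).$$

Let $\mathcal P$ be the set of operators $\Omega\succeq0$ on $\mathcal H$ with $\operatorname{tr}\Omega\le1$. Under a Gaussian prior with covariance $\Omega$, the posterior variance after $N$ observations spread according to $w$ is

$$\sigma^2(x)=\big\langle\Omega^{1/2}\phi(x),\,(I+N\Omega^{1/2}\Sigma_w\Omega^{1/2})^{-1}\Omega^{1/2}\phi(x)\big\rangle .$$

We select the design that minimizes the average posterior *standard deviation* under the *least favorable* prior:

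$$\mathfrak R(N)=\inf_{w}\max_{\Omega\in\mathcal P}F_N(w,\Omega),\qquad F_N(w,\Omega)=\int\sigma\,d\nu. \tag{1}$$

Standard deviations appear because the loss in return is controlled linearly by the action error.

### 4.1 Performance Guarantees

We state the result informally here. Formal statements and proofs are in Appendices A to C.

**Informal Assumption 4.1.**

1. The correction $f$ has bounded RKHS norm, and $Q^{\pi^\star}$ is Lipschitz in the action.
2. The noise is conditionally centered, with bounded variance.
3. Up to constants, demonstrations visit states at least as often as $q_c$ does, and policies at most as often.

**Informal Theorem 4.2 (Minimax rate of active multi-task cloning).** *Fix any kernel and task distribution, and let these assumptions hold. After $n$ demonstrations our algorithm satisfies, with probability $1-\delta$,*

$$\operatorname{gap}(\pi_n)=O\big(\mathfrak R(n)\big),\qquad\text{where}\qquad\mathfrak R(n)^2\le\inf_{m\ge1}\Big(\frac1{4m}+\frac{8\gamma_m}{n}\Big).$$

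*Conversely, for every adaptive algorithm there is an MDP satisfying the assumptions on which its gap is at least a constant times $\mathfrak R(n)$, with probability at least $1/3$. The hidden factors do not depend on $n$, $k$ or $\mu$.*

These assumptions hold whenever the formal guarantee for AMF (Bagatella et al., 2025, Theorem A.10) is finite. That guarantee is proportional to $1/\tau_{\min}$, where $\tau_{\min}$ is the smallest probability, over tasks and states, that a demonstration visits the state. A positive $\tau_{\min}$ forces $|\mathcal S|\le H/\tau_{\min}$ and implies our third assumption. Appendix D gives a further guarantee that needs neither coverage nor smoothness.

### 4.2 Algorithm

The estimator makes one pass of gradient descent on the cloning loss, averages the iterates, and applies a fixed linear map. Each step uses a whole fresh demonstration, so feedback from noise to states does not bias the gradient. For a bounded operator $A$, write $V=N\Sigma_w$, $l_x=A\phi(x)$ and $r_x=\phi(x)-Vl_x$, and define

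$$G_N(w,A,\Omega)=\int\big(\langle r_x,\Omega r_x\rangle+\langle l_x,Vl_x\rangle\big)^{1/2}\,\nu(dx).$$

The two terms are a squared bias and a variance. The constants $B$, $\rho$ and $\alpha$ below quantify the norm, the noise and the coverage (Appendix A.1).

**Algorithm 1.**

1. Set $\eta=B^2/(\rho+B\sqrt H)^2$, $N=\alpha\eta n$, $\Gamma=\eta I$ and $\theta_0=0$.
2. Choose $w$ and $A$ with $\max_{\Omega\in\mathcal P}G_N(w,A,\Omega)\le\frac65\mathfrak R(N)$.
3. For $i=1,\dots,n$, draw $c_i\sim w$, observe a demonstration $(x_{it},a_{it})_{t<H}$, and set
$$\theta_i=\theta_{i-1}+\Gamma\sum_{t<H}\big(a_{it}-\pi_0(x_{it})-\theta_{i-1}(x_{it})\big)\phi(x_{it}). \tag{2}$$
4. With $\bar\theta=\frac1n\sum_{i=0}^{n-1}\theta_i$, return $\pi_n(x)=\pi_0(x)+\langle VA\phi(x),\bar\theta\rangle$.

Lemma A.5 shows that step 2 is feasible. For finite $\mathcal X$ it consists of two finite-dimensional convex problems, first for $w$ and then for $A$. Unlike the AMF criterion, it does not use the law of the expert's trajectories.

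## 5 Consequences

### 5.1 How does the rate compare with information gain?

| Kernel | Guarantee for AMF | $\sqrt{\gamma_n/n}$ | Bound on $\mathfrak R(n)$ for every $\mu$ |
|---|---|---|---|
| Finite rank | $n^{-1/2}\log n$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}$ |
| $\gamma_m\asymp m^\beta$, $0<\beta<1$ | $n^{\beta-1/2}$ | $n^{-(1-\beta)/2}$ | $n^{-1/(2+2\beta)}$ |
| Any bounded kernel | may diverge | may not vanish | $n^{-1/4}$ |

The second row includes Matérn kernels on a cube (Janz et al., 2026). The last column agrees with classical regression rates (Caponnetto & De Vito, 2007) and is already attained by $w=\mu$. Theorem C.2 identifies the worst case over $\mu$ for every kernel. For a particular $\mu$, choosing the tasks well can do polynomially better than sampling from $\mu$, as we show next.

### 5.2 Can AMF attain the optimal rate?

It cannot, so a different selection rule is necessary.

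**Proposition 5.1.** *For each $b\in(0,1/2)$ there are a kernel and a task distribution with $\mathfrak R(n)=O(n^{-1/2})$ and the following property. If tasks are chosen by AMF or drawn from $\mu$, every estimator has worst-case expected gap at least a constant times $n^{-(2+4b)/(5+6b)}$. The hard instances satisfy all hypotheses of the guarantee for AMF.*

The exponent tends to $2/5$ as $b\to0$. AMF undersamples rare tasks: its counts are at most proportional to $\mu(c)$, while the rate $n^{-1/2}$ is attained with counts proportional to $\mu(c)^{2/3}$. The proof is in Appendix B.

### 5.3 How sharp are the constants?

After a warm-up whose length does not depend on $n$, Theorems A.8(b) and B.1 place the minimax expected gap between

$$\frac{LB}{7(1-\gamma)}\,\mathfrak R\Big(\frac{HnB^2}{\rho^2}\Big)\qquad\text{and}\qquad\frac{13\,\kappa LB}{1-\gamma}\,\mathfrak R\Big(\frac{\alpha nB^2}{\rho^2}\Big).$$

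Here $L$ is the Lipschitz constant, and $\alpha\le H$ and $\kappa\ge1$ are the coverage constants. The ratio is at most $91\kappa\sqrt{H/\alpha}$, which is a universal constant under exact coverage. Such a warm-up always exists in the setting of Bagatella et al. (2025).

## 6 Discussion

The value (1) determines how the best achievable return depends on the budget, the kernel and the task distribution. Several limitations remain. The bounds do not match in the coverage constants, and continuous state spaces require a known reference distribution. Optimality is in the worst case over an RKHS ball and on average over tasks, so adaptivity may still help for particular experts or for the worst task. We make no claim about the cost of solving (1) on infinite domains, and we report no experiments.

## References

- Bach, F., Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
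- Bagatella, M., Hübotter, J., Martius, G., Krause, A. Active fine-tuning of multi-task policies. ICML, 2025. arXiv:2410.05026.
- Caponnetto, A., De Vito, E. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
- Donoho, D., Liu, R., MacGibbon, B. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.
- Fan, K. Minimax theorems. PNAS, 1953.
- Fedorov, V. *Theory of Optimal Experiments*. Academic Press, 1972.
- Foster, D., Block, A., Misra, D. Is behavior cloning all you need? NeurIPS, 2024.
- Gill, R., Levit, B. Applications of the van Trees inequality. Bernoulli, 1995.
- Hsu, D., Sabato, S. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- Hu, H., Simchi-Levi, D. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- Hübotter, J., et al. Transductive active learning: Theory and applications. NeurIPS, 2024.
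- Jacobson, M., Qureshi, A., Xue, Y. Missing bridges: Composition-aware active imitation learning. arXiv:2609.18004, 2026.
- Jain, P., et al. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.
- Janz, D., Akhavan, A., Tsybakov, A. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- Juditsky, A., Nemirovski, A. Near-optimality of linear recovery from indirect observations. Math. Stat. Learn., 2018.
- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Liu, Y., Zhang, H., Chen, Q., Fang, C. Optimal algorithms in linear regression under covariate shift. arXiv:2502.09047, 2025.
- Ma, C., Scarlett, J. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
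- Maran, D., Metelli, A., Restelli, M. Tight performance guarantees of imitator policies with continuous actions. AAAI, 2023.
- Pathak, R., Wainwright, M., Xiao, L. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. Ann. Statist., 2024.
- Pilz, J. *Bayesian Estimation and Experimental Design in Linear Regression Models*. Wiley, 1991.
- Polyak, B., Juditsky, A. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- Römer, R., et al. Uncertainty quantification for flow-based generalist robot policies. arXiv:2606.18043, 2026.
- Simchowitz, M., Pfrommer, D., Jadbabaie, A. The pitfalls of imitation learning when actions are continuous. COLT, 2025.
- Sriraman, V., Liu, P., Hsu, D., Block, A. Behavior cloning is not all you need. arXiv:2606.30923, 2026.
- Vakili, S., et al. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.
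- Villin, V., et al. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- Zhang, Y.-J., Qiu, H., Scarlett, J., Jamieson, K. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

## A Performance guarantees under regularity assumptions

The proof has three steps:

- a minimax argument gives one design and one linear map that work for all experts;
- averaged gradient descent is shown to be accurate in every fixed direction;
- the resulting action error is converted into a bound on the return.

Throughout, $\|\cdot\|_1$ is the norm of $L_1(\nu)$.

### A.1 Assumptions

**Assumption A.1 (Regular expert).** We have $\|f\|_{\mathcal H}\le B$ with $B>0$, and $a\mapsto Q^{\pi^\star}(s,c,a)$ is $L$-Lipschitz for all $(s,c)$.

**Assumption A.2 (Noise).** Given the task and the trajectory up to $s_t$, the noise $\epsilon_t$ has mean zero and variance at most $\rho^2$, where $\rho>0$.

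**Assumption A.3 (Coverage).** There are $0<\alpha\le H$ and $\kappa\ge1$ such that, for every task $c$:

1. demonstrations satisfy $\sum_{t<H}\mathbb P(s_t\in\cdot\mid c)\ge\alpha q_c$;
2. every deterministic policy satisfies $d_c^\pi\le\kappa q_c$.

If $\tau_{\min}>0$, Assumption A.3 holds with $q_c$ uniform, $\alpha=\tau_{\min}|\mathcal S|$ and $\kappa=|\mathcal S|$. On continuous spaces it holds, for example, if the initial and transition densities relative to $q_c$ are at most $\kappa$ and the initial density is at least $\alpha$.

### A.2 Proof

We begin with two variational formulas for the posterior variance.

**Lemma A.4.** *Let $\Omega=UU^*\in\mathcal P$, $V=N\Sigma_w$, $W=U^*VU$ and $u=U^*\phi(x)$. Then*

$$\sigma^2(x)=\min_{l\in\mathcal H}\big\{\|U^*(\phi(x)-Vl)\|^2+\langle l,Vl\rangle\big\}=\langle u,(I+W)^{-1}u\rangle=\sup_{g\ne0}\frac{\langle u,g\rangle^2}{\langle g,(I+W)g\rangle}, \tag{3}$$

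*and $l=U(I+W)^{-1}U^*\phi(x)$ is a minimizer. Moreover, for $t\ge1$,*

$$\mathfrak R(tN)\le\mathfrak R(N)\le\sqrt t\,\mathfrak R(tN). \tag{4}$$

*Proof.* The stated $l$ satisfies $U^*(\phi(x)-Vl)=(I+W)^{-1}u$, so $l=\Omega(\phi(x)-Vl)$. The gradient $2V[l-\Omega(\phi(x)-Vl)]$ of the convex objective therefore vanishes. The value at $l$ is

$$\langle u,(I+W)^{-2}u\rangle+\langle u,W(I+W)^{-2}u\rangle=\langle u,(I+W)^{-1}u\rangle.$$

The objective depends on $U$ only through $\Omega$, and $U=\Omega^{1/2}$ gives $\sigma^2(x)$. The last equality in (3) is Cauchy–Schwarz. Finally, (4) follows from $I+W\preceq I+tW\preceq t(I+W)$. ∎

We use the following theorem of Fan (1953). Let $X$ be a convex set and $Y$ a compact convex subset of a Hausdorff topological vector space. If $g:X\times Y\to\mathbb R$ is convex in its first argument, and concave and upper semicontinuous in its second, then $\inf_X\max_Yg=\max_Y\inf_Xg$.

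**Lemma A.5 (Duality).** *For every $N>0$,*

$$\inf_{w,A}\max_{\Omega\in\mathcal P}G_N(w,A,\Omega)=\mathfrak R(N)=\max_{\Omega\in\mathcal P}\inf_wF_N(w,\Omega)>0 .$$

*Proof.* In the weak operator topology the trace is lower semicontinuous on positive operators, so $\mathcal P$ is a closed subset of the unit ball. It is therefore compact, and it is metrizable because $\mathcal H$ is separable.

The function $G_N$ is concave in $\Omega$, and continuous in $\Omega$ by dominated convergence. It is convex in $A$, since its integrand is a seminorm of an affine function of $A$. The minimizer in Lemma A.4 is a bounded linear function of $\phi(x)$, so $\min_AG_N=F_N$. Fan's theorem in $(A,\Omega)$, for each fixed $w$, gives the first equality.

As a minimum of concave continuous functions, $F_N$ is concave and upper semicontinuous in $\Omega$. By (3), $\sigma(x)$ is a supremum of functions $|\langle u,g\rangle|\langle g,(I+W)g\rangle^{-1/2}$. Each is convex in $w$, because $W$ is linear in $w$. Fan's theorem in $(w,\Omega)$ gives the second equality.

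Positivity follows from $\sigma^2(x)\ge\langle\phi(x),\Omega\phi(x)\rangle/(1+N)$ with an injective $\Omega$. ∎

The next lemma replaces the confidence intervals in the analysis of AMF. It adapts the averaging argument of Polyak & Juditsky (1992) and the covariance bounds of Bach & Moulines (2013) and Jain et al. (2017) to whole trajectories.

**Lemma A.6 (Directional error).** *Run (2) for $n$ rounds with tasks drawn independently from $w$, and with a positive, boundedly invertible $\Gamma$. Let $h=H\sup_x\langle\phi(x),\Gamma\phi(x)\rangle$, and let $v>0$ satisfy $\rho+\sqrt{vh}\le\sqrt v$. Suppose that $\theta_0$ is independent of these rounds and that $\mathbb E\langle z,\theta_0-f\rangle^2\le v\langle z,\Gamma z\rangle$ for all $z$. Under Assumptions A.2 and A.3(1), for all $z\in\mathcal H$,*

$$\mathbb E\langle z,\bar\theta-f\rangle^2\le10\,v\,\big\langle z,(\Gamma^{-1}+\alpha n\Sigma_w)^{-1}z\big\rangle .$$

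*Proof.* Put $\psi_{it}=\Gamma^{1/2}\phi(x_{it})$ and

$$\Delta_i=\Gamma^{-1/2}(\theta_i-f),\qquad M_i=\sum_t\psi_{it}\otimes\psi_{it},\qquad M=\mathbb EM_i,\qquad\zeta_i=\sum_t\epsilon_{it}\psi_{it}.$$

Then $0\preceq M_i\preceq hI\preceq I$, and (2) becomes

$$\Delta_i=(I-M)\Delta_{i-1}+g_i,\qquad g_i=(M-M_i)\Delta_{i-1}+\zeta_i. \tag{5}$$

Within a demonstration, the terms $\epsilon_{it}\langle u,\psi_{it}\rangle$ are martingale differences. Thus $\mathbb E\zeta_i=0$ and $\mathbb E\langle u,\zeta_i\rangle^2\le\rho^2\langle u,Mu\rangle$. The pair $(M_i,\zeta_i)$ is independent of the past, so the $g_i$ are martingale differences too.

We prove by induction that, for all $u$,

$$\mathbb E\langle u,\Delta_i\rangle^2\le v\|u\|^2\quad(i\ge0),\qquad\mathbb E\langle u,g_i\rangle^2\le v\langle u,Mu\rangle\quad(i\ge1). \tag{6}$$

The first bound holds at $i=0$ by hypothesis. Suppose it holds at $i-1$. By independence,

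$$\mathbb E\langle(M-M_i)u,\Delta_{i-1}\rangle^2\le v\,\mathbb E\|(M-M_i)u\|^2\le v\,\mathbb E\|M_iu\|^2\le vh\langle u,Mu\rangle .$$

Minkowski's inequality, which allows any dependence between $M_i$ and $\zeta_i$, gives

$$\mathbb E\langle u,g_i\rangle^2\le(\rho+\sqrt{vh})^2\langle u,Mu\rangle\le v\langle u,Mu\rangle.$$

Since $(I-M)^2\preceq I-M$, it follows that

$$\mathbb E\langle u,\Delta_i\rangle^2\le v\|(I-M)u\|^2+v\langle u,Mu\rangle\le v\|u\|^2 .$$

This proves (6).

Let $\bar\Delta=\frac1n\sum_{i<n}\Delta_i$. Summing (5) gives

$$(I+nM)\bar\Delta=\bar\Delta+\Delta_0-\Delta_n+\sum_{i=1}^ng_i.$$

Take the inner product with $u=(I+nM)^{-1}\Gamma^{1/2}z$. The left side becomes $\langle z,\bar\theta-f\rangle$. By (6), orthogonality of the $g_i$ and Cauchy–Schwarz,

$$\big(\mathbb E\langle z,\bar\theta-f\rangle^2\big)^{1/2}\le\sqrt v\,\Big(3\|u\|+\sqrt{n\langle u,Mu\rangle}\Big)\le\sqrt{10\,v\,\langle u,(I+nM)u\rangle}.$$

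Coverage gives $M\succeq\alpha\Gamma^{1/2}\Sigma_w\Gamma^{1/2}$. Hence

$$\langle u,(I+nM)u\rangle=\langle z,\Gamma^{1/2}(I+nM)^{-1}\Gamma^{1/2}z\rangle\le\langle z,(\Gamma^{-1}+\alpha n\Sigma_w)^{-1}z\rangle.\qquad∎$$

It remains to connect action errors to returns.

**Lemma A.7.** *Under Assumptions A.1 and A.3(2), every deterministic policy satisfies*

$$\operatorname{gap}(\pi)\le\frac{\kappa L}{1-\gamma}\|\pi-\pi^\star\|_1.$$

*Proof.* The performance difference lemma (Kakade & Langford, 2002) states that

$$J_c^{\pi^\star}-J_c^\pi=\frac1{1-\gamma}\,\mathbb E_{s\sim d_c^\pi}\big[Q^{\pi^\star}(s,c,\pi^\star(s,c))-Q^{\pi^\star}(s,c,\pi(s,c))\big].$$

Apply the Lipschitz bound and $d_c^\pi\le\kappa q_c$, then average over $c\sim\mu$. ∎

Combining these lemmas yields the upper bound.

**Theorem A.8 (Performance guarantees).** *Let Assumptions A.1–A.3 hold.*

*(a) For every $n\ge1$, Algorithm 1 satisfies*

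$$\mathbb E\operatorname{gap}(\pi_n)\le\frac{4\kappa LB}{1-\gamma}\,\mathfrak R\Big(\frac{\alpha nB^2}{(\rho+B\sqrt H)^2}\Big).$$

*(b) Suppose that, for some design $w_0$ and some $N_0>0$, the operator $\Lambda=(I+N_0\Sigma_{w_0})^{-1}$ satisfies*

$$\sup_x\langle\phi(x),\Lambda\phi(x)\rangle\le\frac{\rho^2}{10HB^2}. \tag{7}$$

*Let $n_0=\lceil N_0/(\alpha\eta)\rceil$. For $n\ge2n_0$, a warm-started version that uses $n$ demonstrations in total satisfies*

$$\mathbb E\operatorname{gap}(\pi_n)\le\frac{13\kappa LB}{1-\gamma}\,\mathfrak R\Big(\frac{\alpha nB^2}{\rho^2}\Big).$$

*(c) Let $\delta\in(0,1)$ and $T=\lceil8\log(1/\delta)\rceil$. From $T$ independent runs of (a) or (b), one can select a policy whose gap is at most $12$ times the corresponding bound, with probability at least $1-\delta$.*

*Proof.* Suppose first that an estimate $\bar\theta$ satisfies, with $V=N\Sigma_w$,

$$\mathbb E\langle z,\bar\theta-f\rangle^2\le CB^2\langle z,(I+V)^{-1}z\rangle\quad\text{for all }z. \tag{8}$$

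The output has error $\pi_n(x)-\pi^\star(x)=\langle Vl_x,\bar\theta-f\rangle-\langle r_x,f\rangle$. Put $\Omega_f=f\otimes f/B^2\in\mathcal P$. Using $V(I+V)^{-1}V\preceq V$, we get

$$\mathbb E|\pi_n(x)-\pi^\star(x)|\le B\sqrt{C\langle l_x,Vl_x\rangle}+B\sqrt{\langle r_x,\Omega_fr_x\rangle}.$$

Cauchy–Schwarz, integration over $\nu$ and step 2 of the algorithm give

$$\mathbb E\|\pi_n-\pi^\star\|_1\le B\sqrt{C+1}\;G_N(w,A,\Omega_f)\le\tfrac65B\sqrt{C+1}\;\mathfrak R(N). \tag{9}$$

(a) Apply Lemma A.6 with $\Gamma=\eta I$ and $v=(\rho+B\sqrt H)^2$. Its hypotheses hold because $v\eta=B^2$ and $vh\le HB^2$. It gives (8) with $C=10$ and $N=\alpha\eta n$. Since $\frac65\sqrt{11}\le4$, (9) and Lemma A.7 prove the claim.

(b) Run (2) for $n_0$ rounds with design $w_0$ and $\Gamma=\eta I$. As in (a), the average iterate has mean squared error at most $10B^2\langle z,\Lambda z\rangle$ in each direction $z$. Use it as $\theta_0$ for the remaining $n-n_0\ge n/2$ rounds, with

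$$N=\frac{\alpha nB^2}{\rho^2},\qquad\Gamma=\frac{10B^2}{4\rho^2}\Lambda,\qquad v=4\rho^2,$$

and with $(w,A)$ from step 2. By (7), $h\le1/4$, so Lemma A.6 applies. Since $\Lambda^{-1}\succeq I$, it gives

$$\mathbb E\langle z,\bar\theta-f\rangle^2\le40\rho^2\Big\langle z,\Big(\frac{4\rho^2}{10B^2}I+\frac{\alpha n}2\Sigma_w\Big)^{-1}z\Big\rangle\le100B^2\langle z,(I+N\Sigma_w)^{-1}z\rangle .$$

This is (8) with $C=100$, and $\frac65\sqrt{101}\le13$.

(c) We use the median selection of Nemirovski and Yudin, in the form given by Hsu & Sabato (2016). Let $\varepsilon$ be the right side of (9). Call a run *good* if its policy is within $4\varepsilon$ of $\pi^\star$ in $L_1(\nu)$. By Markov's and Hoeffding's inequalities, more than half of the runs are good with probability at least $1-e^{-T/8}$.

Around each policy, take the smallest closed ball that contains more than half of the policies, and select the policy with the smallest radius. On the above event this radius is at most $8\varepsilon$, and the ball contains a good policy. The selected policy is thus within $12\varepsilon$ of $\pi^\star$, and Lemma A.7 applies. ∎

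For a total budget $n\ge T$, apply (a) and (c) with $\lfloor n/T\rfloor$ demonstrations per run. By (4), the gap is $O(\sqrt T\,\mathfrak R(n))$, as claimed in Informal Theorem 4.2. Using batches of size $2^j$ with confidence $\delta/(2j^2)$ makes the guarantee uniform in $n$, at the cost of a factor $O(\sqrt{\log\log n})$.

Condition (7) can be met in two common cases.

- **Finite $\mathcal S$, uniform $q_c$ and $\gamma_m=o(m)$**, as in Bagatella et al. (2025). Choose $m$ with $\gamma_m/m\le\rho^2/(60HB^2)$. Let $w_0$ be the empirical distribution of the tasks of the points in Lemma C.1, and let $N_0=m|\mathcal S|$. Then $\Lambda\preceq K^{-1}$, so the left side of (7) is at most $6\gamma_m/m$.
- **Continuous $k$ on a compact $\mathcal X$**, with $q_c(ds)w_0(dc)$ of full support. Then $\Sigma_{w_0}$ is injective, and the left side of (7) tends to zero as $N_0\to\infty$ by Dini's theorem.

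## B Lower bounds

Fix $k$, $\mu$, $q$ and $\pi_0$. For $\|f\|_{\mathcal H}\le B$, let $\mathcal M_f$ be the MDP whose states are drawn independently from $q_c$ at every step, with reward

$$R(s,c,a)=-L\min\{|a-\pi^\star(s,c)|,B\},\qquad\pi^\star=\pi_0+f.$$

The variables $\epsilon_t/\rho$ are independent with density $p(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$, and its Fisher information is $\int_{-1}^115u^2\,du=10$.

The expert is optimal and $Q^{\pi^\star}=R$. Assumptions A.1–A.3 hold with $\alpha=H$ and $\kappa=1$, hence with any admissible values. The noise is bounded and $\rho$-sub-Gaussian. For finite $\mathcal S$ and uniform $q_c$, the transition law is constant, $\tau_{\min}>0$, and the reward is Lipschitz whenever the expert is.

**Theorem B.1.** *Let $N=HnB^2/\rho^2$. Every algorithm, possibly randomized and adaptive, that returns a policy $\pi_n:\mathcal X\to\mathbb R$ after $n$ demonstrations satisfies, over the family $\mathcal M_f$,*

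$$\sup_f\mathbb E\operatorname{gap}(\pi_n)\ge\frac{LB\,\mathfrak R(N)}{7(1-\gamma)},\qquad\sup_f\mathbb P\Big(\operatorname{gap}(\pi_n)\ge\frac{LB\,\mathfrak R(N)}{13(1-\gamma)}\Big)\ge\frac13 .$$

*If the average law $w$ of its tasks does not depend on $f$, then $\mathfrak R(N)$ may be replaced by $F_N(w,\Omega)$ for any $\Omega\in\mathcal P$.*

The proof places a prior on a box inscribed in the ball (Donoho et al., 1990). It then applies the integration by parts behind the van Trees inequality (Gill & Levit, 1995) to a clipped error.

*Proof.* **The prior.** Fix $\Omega=\sum_j\lambda_je_j\otimes e_j\in\mathcal P$, where $(e_j)$ is an orthonormal basis. Let $f=B\sum_j\sqrt{\lambda_j}\,\xi_je_j$ with independent $\xi_j\sim p$, so that $\|f\|_{\mathcal H}\le B$. Let $w=\frac1n\sum_i\operatorname{Law}(c_i)$ under this prior, and put $W=N\Omega^{1/2}\Sigma_w\Omega^{1/2}$.

**The score.** Number the $nH$ observed steps consecutively, with inputs $x_i$ and labels $y_i=a_i-\pi_0(x_i)$. Fix a nonzero finite sum $g=\sum_{j\le m}g_je_j$. Condition on $(\xi_j)_{j>m}$, on the algorithm's random seed, and on the independent uniform variables that generate the states. Each $x_i$ is then a function of the earlier labels alone, and $\pi_n$ is a function of the labels. The conditional density of $(\xi_{1:m},y)$ is

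$$\mathsf p=\prod_{j\le m}p(\xi_j)\prod_{i\le nH}\frac1\rho\,p\Big(\frac{y_i-f(x_i)}\rho\Big).$$

It has bounded support and is $C^1$ in $\xi_{1:m}$ with bounded derivative.

Let $\partial=\sum_jg_j\,\partial/\partial\xi_j$ and $\dot f=\partial f=B\Omega^{1/2}g$. Then $\partial\mathsf p=Z\mathsf p$, where

$$Z=\sum_{j\le m}g_j\frac{p'}{p}(\xi_j)-\sum_{i\le nH}\frac{\dot f(x_i)}\rho\,\frac{p'}p\Big(\frac{\epsilon_i}\rho\Big),$$

and $\partial\mathsf p$ vanishes wherever $\mathsf p$ does. The summands of $Z$ are orthogonal, because each score is centered and $\epsilon_i$ is independent of $\xi$, of $x_i$ and of all earlier steps. Given a task $c$, each state has law $q_c$. Unconditionally, therefore,

$$\mathbb EZ^2=10\Big(\|g\|^2+\frac{nH}{\rho^2}\langle\dot f,\Sigma_w\dot f\rangle\Big)=10\,\langle g,(I+W)g\rangle .$$

**Pointwise error.** Fix $x$ with $\dot f(x)\ne0$ and put $E_x=\pi_n(x)-\pi^\star(x)$, so that $\partial E_x=-\dot f(x)$. Let $\chi$ clip its argument to $[-t,t]$. The integral of $\partial(\chi(E_x)\mathsf p)$ is zero. After averaging over the conditioning, this gives

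$$|\dot f(x)|\;\mathbb P(|E_x|<t)=\big|\mathbb E[\chi(E_x)Z]\big|\le t\sqrt{10\,\langle g,(I+W)g\rangle}.$$

Finite sums $g$ are dense, and neither $w$ nor the law of $E_x$ depends on $g$. Optimizing over $g$ with (3) yields, whenever $\sigma(x)>0$,

$$\mathbb P(|E_x|<t)\le t/t_x,\qquad t_x:=B\sigma(x)/\sqrt{10}\le B .$$

Integrating over $t\in[0,t_x]$ gives $\mathbb E\min\{|E_x|,t_x\}\ge t_x/2$, which also holds if $\sigma(x)=0$.

**The return.** Let $Y=\int\min\{|E_x|,t_x\}\,d\nu$ and $\bar t=BF_N(w,\Omega)/\sqrt{10}$. Then $\operatorname{gap}(\pi_n)\ge LY/(1-\gamma)$. Also $0\le Y\le\bar t$ and $\mathbb EY\ge\bar t/2$, which implies $\mathbb P(Y\ge\bar t/4)\ge1/3$. A supremum over $f$ is at least the average under the prior. Since $2\sqrt{10}\le7$ and $4\sqrt{10}\le13$, both bounds hold with $F_N(w,\Omega)$.

For a general algorithm, take the maximizer $\Omega$ in Lemma A.5. It satisfies $F_N(w,\Omega)\ge\mathfrak R(N)$ for whichever $w$ the algorithm induces. ∎

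**Proof of Proposition 5.1.** Take a single state, $\pi_0=0$, $H=B=\rho=1$, $\mathcal C=\{1,2,\dots\}$ and $a=3/2+b$. Let $\phi(j)=j^{-b}e_j$ and $\mu_j\propto j^{-a}$.

We first check the hypotheses of the guarantee for AMF. For every integer $M\ge1$ we have $2\gamma_m\le M\log(1+m)+mM^{-2b}$, so $\gamma_m=o(m)$. Also $\tau_{\min}=1$, and bounded functions on $\mathcal C$ are Lipschitz. After $n_j$ demonstrations of task $j$, its AMF score, the $\mu$-averaged mutual information, is

$$\frac{\mu_j}2\log\Big(1+\frac1{j^{2b}+n_j}\Big).$$

The mutual information does not depend on the observed actions, and the scores never increase. The assumptions of smooth mutual information and diminishing gains therefore hold.

*The optimal design.* Take $w_j\propto j^{-2a/3}$, the usual allocation for a weighted sum of standard errors. It is summable because $a>3/2$. Choosing $l$ with $Vl=\phi(j)$ in (3) gives $\sigma(j)\le(nw_j)^{-1/2}$. Hence

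$$\mathfrak R(n)=O\Big(n^{-1/2}\sum_jj^{-2a/3}\Big)=O(n^{-1/2}).$$

*AMF and passive sampling.* Suppose that AMF, with any fixed tie-breaking rule, selects task $j$ exactly $n_j\ge1$ times in $n$ rounds. At its last selection, its score is at most $\mu_j/(2n_j)$. The score of task $1$ is then at least $\frac{\mu_1}2\log(1+1/n)\ge\mu_1/(4n)$. Thus $w_j=n_j/n\le2j^{-a}$. Passive sampling satisfies the same inequality, and neither design depends on $f$.

Let $M=\lceil n^{1/(1+a+2b)}\rceil$ and $\Omega=\frac1M\sum_{M<j\le2M}e_j\otimes e_j$. For $M<j\le2M$,

$$\sigma^2(j)=\frac1{Mj^{2b}+nw_j}\ge\frac1{4M^{1+2b}} .$$

These tasks have total mass of order $M^{1-a}$. So $F_n(w,\Omega)$ is at least a constant times $M^{-1-2b}\asymp n^{-(2+4b)/(5+6b)}$, and Theorem B.1 completes the proof. ∎

## C Rates in terms of information gain

For a distribution $\lambda$ on $\mathcal X$, let $S_\lambda=\int\phi\otimes\phi\,d\lambda$. Define the maximum effective dimension

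$$d_m=\sup_\lambda\operatorname{tr}\big[mS_\lambda(I+mS_\lambda)^{-1}\big]\le m .$$

The following lemma is a regularized form of the classical exchange argument for D-optimal designs (Fedorov, 1972).

**Lemma C.1.** *For each $m\ge1$ there are points $x_1,\dots,x_m$ such that $K=I+\sum_i\phi(x_i)\otimes\phi(x_i)$ and $D=\operatorname{tr}(I-K^{-1})$ satisfy*

$$\sup_x\langle\phi(x),K^{-1}\phi(x)\rangle\le\frac{3D}m,\qquad\frac{d_m}4\le D\le2\gamma_m .$$

*Proof.* Choose points with $\det K\ge e^{2\gamma_m}/(1+\varepsilon)$. The eigenvalues of $K-I$ lie in $[0,m]$, so

$$\frac{\log\det K}{1+m}\le D\le\log\det K\le2\gamma_m.$$

In particular, $D$ stays bounded away from zero as $\varepsilon\to0$, and we may assume $\varepsilon\le D/(2m)$.

Write $\phi_i=\phi(x_i)$, $K_i=K-\phi_i\otimes\phi_i$ and $t_i=\langle\phi_i,K_i^{-1}\phi_i\rangle\le1$. Replacing $x_i$ by $x$ multiplies the determinant by at most $1+\varepsilon$. Thus $1+\langle\phi(x),K_i^{-1}\phi(x)\rangle\le(1+\varepsilon)(1+t_i)$, and

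$$\langle\phi(x),K^{-1}\phi(x)\rangle\le t_i+2\varepsilon\le\frac{2t_i}{1+t_i}+\frac Dm .$$

Since $\sum_it_i/(1+t_i)=\sum_i\langle\phi_i,K^{-1}\phi_i\rangle=D$, averaging over $i$ gives the first claim.

Finally, let $S=K-I$ and $S'=mS_\lambda$. Operator monotonicity of $t\mapsto t/(1+t)$ gives

$$\operatorname{tr}S'(I+S')^{-1}\le\operatorname{tr}(S+S')(I+S+S')^{-1}\le\operatorname{tr}(S+S')K^{-1}\le D+3D.\qquad∎$$

**Theorem C.2.** *For every kernel, task distribution, $N>0$ and $m\ge1$,*

$$\mathfrak R(N)^2\le\frac1{4m}+\frac{d_m}N\le\frac1{4m}+\frac{8\gamma_m}N .$$

*Conversely, suppose that there is a single state and $\sup_xk(x,x)=1$. For each $N\ge2$, some task distribution satisfies $\mathfrak R(N)^2\ge c_0\inf_m(1/m+d_m/N)$, where $c_0>0$ is a universal constant.*

*Proof.* For the upper bound, take $w=\mu$, $\Sigma=\Sigma_\mu$ and $l=\frac mN(I+m\Sigma)^{-1}\phi(x)$ in (3). For every $\Omega\in\mathcal P$,

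$$F_N(\mu,\Omega)^2\le\int\sigma^2\,d\nu\le\operatorname{tr}\big[\Omega\Sigma(I+m\Sigma)^{-2}\big]+\frac1N\operatorname{tr}\big[(m\Sigma)^2(I+m\Sigma)^{-2}\big]\le\frac1{4m}+\frac{d_m}N .$$

Lemma C.1 gives $d_m\le8\gamma_m$.

For the converse, note that $d_m\ge1/2$ for all $m$. Let $m$ be the least integer with $md_m\ge N$, so that $m\ge2$. Take $K$ and $D$ from Lemma C.1, and let $r=\lceil D\rceil$. Since $D\ge1/8$, we have $r\le8D$.

Draw $r$ points independently and uniformly from the list $x_1,\dots,x_m$. Let $\mu$ be their empirical distribution, $u_x=K^{-1/2}\phi(x)$ and $T=\int u_x\otimes u_x\,d\mu$. Then $\mathbb ET=(I-K^{-1})/m$ and $\|u_x\|^2\le3D/m$. Hence

$$\mathbb E\operatorname{tr}T=\frac Dm,\qquad\mathbb E\|T\|_{\rm HS}^2\le\frac D{m^2}+\frac1r\cdot\frac{3D}m\cdot\frac Dm\le\frac{4D}{m^2}.$$

We can therefore fix a draw with $\operatorname{tr}T-\frac{\sqrt D}4\|T\|_{\rm HS}\ge\frac D{2m}$.

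Let $\Pi$ project onto the span of the drawn vectors $u_x$. Put $U=r^{-1/2}K^{-1/2}\Pi$ and $\Omega=UU^*\in\mathcal P$. Then $\sigma^2(x)\le\|U^*\phi(x)\|^2\le3/m$ for all $x$. At sample size $N_1=mD/48$, every design thus has $\operatorname{tr}W\le D/16$. By (3) and $\|W(I+W)^{-1}\|_{\rm HS}^2\le\operatorname{tr}W$,

$$\int\sigma^2d\mu=\frac1r\operatorname{tr}\big[T(I+W)^{-1}\big]\ge\frac1r\Big(\operatorname{tr}T-\|T\|_{\rm HS}\sqrt{\operatorname{tr}W}\Big)\ge\frac1{16m}.$$

Dividing by the bound $\sqrt{3/m}$ on $\sigma$ gives $\mathfrak R(N_1)^2\ge1/(768m)$. Since $N\le4mD=192N_1$, (4) gives $\mathfrak R(N)^2\ge1/(192\cdot768\,m)$. By minimality of $m$,

$$\frac1{m-1}+\frac{d_{m-1}}N\le\frac2{m-1}\le\frac4m,$$

which proves the claim. ∎

## D Guarantees in non-Lipschitz MDPs

If the agent knows the demonstrator's state distribution, as the AMF criterion assumes, it can compete with the noisy expert in any MDP. Following Maran et al. (2023), we add noise to the imitator. Write $\tilde\pi$ for the policy $\pi$ perturbed by independent $\mathcal N(0,\rho^2)$ noise.

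**Corollary D.1.** *Let $\|f\|_{\mathcal H}\le B$, let rewards lie in $[0,1]$, and let demonstrations follow $\tilde\pi^\star$. Run Algorithm 1 with $q_c=\frac1H\sum_{t<H}\mathbb P(s_t\in\cdot\mid c)$ and $\alpha=H$. Then*

$$\mathbb E\,\mathbb E_{c\sim\mu}\big[J_c^{\tilde\pi^\star}-J_c^{\tilde\pi_n}\big]\le\frac1{1-\gamma}\Big(\frac{2HB}\rho\,\mathfrak R(H\eta n)+\gamma^H\Big).$$

*Proof.* Inequality (9) uses only the norm bound and Assumptions A.2 and A.3(1). It gives $\mathbb E\|\pi_n-\pi^\star\|_1\le4B\,\mathfrak R(H\eta n)$.

Let $J_{c,t}$ be the return from following $\tilde\pi^\star$ for $t$ steps and $\tilde\pi_n$ afterwards. Action values lie in $[0,1/(1-\gamma)]$, and the two action distributions at $x$ have total variation distance at most $|\pi_n(x)-\pi^\star(x)|/(2\rho)$. With $s_t$ drawn from the demonstrator,

$$J_{c,t+1}-J_{c,t}\le\frac{\mathbb E_{s_t}|\pi_n(s_t,c)-\pi^\star(s_t,c)|}{2\rho(1-\gamma)}.$$

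Sum over $t<H$, add $J_c^{\tilde\pi^\star}-J_{c,H}\le\gamma^H/(1-\gamma)$, and average over tasks and data. ∎
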